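\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\vect}[1]{\underline{#1}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\NC}{\mathcal{N}_{\Complex}}

\begin{document}

\title{A Short Proof of the Asymptotic Capacity of the Split-Step Model
of the Optical Fiber}
\author{Claude}
\date{Autonomous unpublished manuscript}
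\maketitle

\begin{abstract}
A short proof is given of Yousefi's theorem on the high-power capacity of
the modified split-step model of the optical fiber. The model has $n$
samples, a fixed number $m\geq4$ of segments with distributed noise, and a
dispersion-loss matrix with no zero entry. As the power $\Pw$ grows, the
capacity is $\frac1{2n}\log\Pw+O(1)$ if the loss is constant in frequency.
Otherwise it is $\frac1n\log\log\Pw+O(1)$, except for an explicit family of
resonant matrices, for which the first formula holds. The proof rests on one
estimate: if the nonlinear phases move the output in $d$ real directions,
then the entropy of the output given the input $\vect x$ is at least
$d\log(1+|\vect x|)-O(1)$. Linear algebra shows that $d$ is $2n-1$ or $2n$.
The estimate holds in the exact channel at every input, so no limiting
channel is needed. The $O(1)$ terms depend on the parameters of the model,
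including $n$.
\end{abstract}

\section{Introduction}

In an optical fiber, the Kerr effect turns amplifier noise into random
phases, and dispersion mixes these phases into the amplitudes of the signal.
The resulting uncertainty is proportional to the signal, so it cannot be
overcome by raising the power. Yousefi \cite{yousefi2016} introduced a
split-step model of this mechanism and found that, at high power, only the
energy of the signal carries an unbounded amount of information.

This paper gives a short and self-contained proof of the main result of that
work \cite[Theorem~1]{yousefi2016}, in the following form.

\begin{theorem}\label{thm:main}
Fix the model of Section~\ref{sec:model}, with $n\geq1$ samples, $m\geq4$
segments, $L\geq2$ sub-segments per segment, non-zero nonlinearity and
noise, and a dispersion-loss matrix with no zero entry. As $\Pw\to\infty$,
\[
\Cp(\Pw)=\frac1{2n}\log\Pw+O(1)
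\]
if the loss is constant or the model is resonant
(Definition~\ref{def:loss}), and
\[
\Cp(\Pw)=\frac1n\log\log\Pw+O(1)
\]
if the loss is non-constant and the model is not resonant. In particular,
$\Cp(\Pw)\to\infty$. In both cases, intensity modulation with direct
detection comes within $O(1)$ of the capacity.
\end{theorem}

Resonance is a degeneracy of the dispersion. It never occurs for odd $n$, or
for short segments with non-zero second-order dispersion
(Remark~\ref{rem:res}). In \cite{yousefi2016}, dispersion is assumed to be
non-zero and special matrices are set aside informally
\cite[Remark~4]{yousefi2016}. Theorem~\ref{thm:main} identifies exactly
which matrices with no zero entry are exceptions, and gives their capacity
as well.

The $O(1)$ terms are bounded in $\Pw$ for a fixed model. The notational
conventions of \cite{yousefi2016} also call them bounded in $n$. That
reading is false in the model of \cite{yousefi2016}
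(Remark~\ref{rem:n}), and we make no claim about infinite-dimensional
models. The number of segments in \cite{yousefi2016} is even, and the only
even value that we omit, $m=2$, has to be omitted (Remark~\ref{rem:m}).

Section~\ref{sec:model} describes the model and Section~\ref{sec:proof}
contains the whole proof. The output is a polynomial in the additive noise
and the nonlinear phase factors, so its entropy can be read off a Jacobian
determinant. This one calculation treats both loss models. It replaces the
splitting of the mutual information into norm and direction, the partition of
the input space, the Bessel series of the zero-dispersion channel, and the
limiting random matrix used in \cite{yousefi2016}. Earlier work is discussed
in Section~\ref{sec:review}. The appendices only justify
Remarks~\ref{rem:m} and~\ref{rem:n}.

\section{Notation and Preliminaries}

Vectors are underlined, $|\cdot|$ is the Euclidean norm, $\vect e_k$ is the
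$k$th unit vector, and $j=\sqrt{-1}$. Conjugate and adjoint are written $*$
and $\dag$. We identify $\Complex^n$ with $\Reals^{2n}$. Spans and dimensions
are real, and orthogonality refers to $\Re(\vect p^\dag\vect q)$. Logarithms
are natural. The letter $c$ denotes a finite positive constant that may
change from line to line. It may depend on the model, but never on the input
or on $\Pw$.

A trigonometric polynomial with a non-zero coefficient is non-zero almost
everywhere. Three other textbook facts are used.

\emph{Gibbs' inequality.} For every probability density $q$, we have
$h(\vect Y)\leq-\E\log q(\vect Y)$. Suppose that a function $T$ of $\vect X$
is uniform on an interval of length $a$, and that a function $\hat T$ of
$\vect Y$ satisfies $\E|T-\hat T|\leq b$. A Laplace density $q$ then gives
\begin{equation}\label{eq:est}
I(\vect X;\vect Y)\geq I(T;\hat T)\geq h(T)-h(T-\hat T)
\geq\log\frac{a}{2eb}.
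\end{equation}

\emph{B\'ezout's inequality.} For $N$ polynomial equations in $N$ complex
unknowns, the number of solutions with non-zero Jacobian determinant is at
most the product of the degrees.

\emph{Change of variables} \cite[Theorem~3.2.5]{federer}. Let
$f:\Reals^N\to\Reals^N$ be smooth, with Jacobian determinant $J$. Suppose
that every point has at most $K$ preimages with $J\neq0$ in a Borel set
$\mathcal O$. Then, for measurable $g\geq0$,
\begin{equation}\label{eq:cov}
\int_{\mathcal O}g(f(a))\,|J(a)|\,\der a\leq K\int g(y)\,\der y.
\end{equation}

\section{The Modified Split-Step Model}\label{sec:model}

We use the model of \cite[Section~III]{yousefi2016}. There are $m$ segments
of length $\epsilon$, each consisting of a noisy nonlinear step followed by a
linear step.

The linear step multiplies the signal by the invertible circulant matrix
\[
\R=(r_{kl})=\mathsf F^{-1}\diag(\rho_0,\dots,\rho_{n-1})\,\mathsf F .
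\]
Here $\mathsf F$ is the discrete Fourier transform, and
$\rho_\nu=\exp(-\epsilon\alpha(\omega_\nu)/2+j\epsilon\beta(\omega_\nu))$
describes the loss $\alpha$ and the dispersion $\beta$ at the $\nu$th
frequency. As in \cite[Assumption~1]{yousefi2016}, we assume the following.

\begin{assumption}\label{ass:full}
No entry of $\R$ is zero.\qed
\end{assumption}

The nonlinear step has $L\geq2$ sub-segments of length $\mu=\epsilon/L$. In
segment $i$, sub-segment $l$ adds to sample $k$ a noise
$N_{ikl}\sim\NC(0,\mathcal D/L)$, where $\mathcal D>0$. These noises are
independent of each other and of the input $\vect X\in\Complex^n$. Put
\[
S_{ik}(l)=N_{ik1}+\dots+N_{ikl},\qquad W_{ik}=S_{ik}(L).
\]
With $\vect V_0=\vect X$ and nonlinearity parameter $\gamma\neq0$, the signal
evolves as
\begin{align}
\Phi_{ik}&=\gamma\mu\sum_{l=1}^L|V_{i-1,k}+S_{ik}(l)|^2 \pmod{2\pi},
\label{eq:phase}\\
\vect V_i&=\R\D_i(\vect V_{i-1}+\vect W_i),\quad
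\D_i=\diag(e^{j\Phi_{ik}})_{k=1}^n.\nonumber
\end{align}
The output is $\vect Y=\vect V_m$. Different transmissions see independent
noises, so
\[
\Cp(\Pw)=\frac1n\sup\bigl\{I(\vect X;\vect Y):\ \E|\vect X|^2\leq n\Pw\bigr\}.
\]

Write $W=(W_{ik})$ and $\Phi=(\Phi_{ik})$. Solving the recursion gives
\begin{equation}\label{eq:io}
\vect Y=\M(\Phi)\vect X+\vect Z(W,\Phi),
\end{equation}
where
\[
\M=\R\D_m\cdots\R\D_1,\qquad
\vect Z=\sum_{i=1}^m\R\D_m\cdots\R\D_i\vect W_i .
\]
For all values of the phases,
\begin{equation}\label{eq:norms}
|\vect x|/c\leq|\M\vect x|\leq c|\vect x|,\qquad|\vect Z|\leq c|W|.
\end{equation}

For even $n$, let $\Sigma=\diag(1,-1,\dots,1,-1)$. Multiplication by $\Sigma$
shifts the frequency index by $n/2$. For odd $n$, all references to $\Sigma$
are to be ignored.

\begin{definition}[Loss Models and Resonance]\label{def:loss}
The loss is \emph{constant} if $|\rho_\nu|$ does not depend on $\nu$, or
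equivalently if $\R^\dag\R$ is diagonal. The model is \emph{resonant} if $n$
is even and $\R^\dag\Sigma\R$ is diagonal. Set
\[
d=\begin{cases}
2n-1,&\text{constant loss or resonant},\\
2n,&\text{otherwise}.
\end{cases}
\]
\end{definition}

For $\Lambda\in\{I_n,\Sigma\}$, the matrix $\Lambda\R^\dag\Lambda\R$ is
circulant, and a diagonal circulant matrix is scalar. Hence, if $d=2n-1$,
there is a real $\kappa\neq0$ such that
\begin{equation}\label{eq:cons}
\R^\dag\Lambda\R=\kappa\Lambda,\qquad\Lambda=I_n\text{ or }\Lambda=\Sigma.
\end{equation}

\begin{remark}[Resonance]\label{rem:res}
In the frequency domain, resonance reads
$\rho_{\nu+n/2}^*\rho_\nu=\kappa$ for all $\nu$. It therefore requires
$\epsilon\beta(\omega_{\nu+n/2})-\epsilon\beta(\omega_\nu)\in\pi\mathbb Z$.
For $\beta(\omega)=\beta_2\omega^2/2$ and sampling interval $\Delta_t$, the
choice $\nu=0$ rules this out whenever
$0<\epsilon|\beta_2|<2\Delta_t^2/\pi$. Resonant models do exist. The matrix
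$\R=\frac13\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$
has non-constant loss and satisfies $\R^\dag\Sigma\R=-\Sigma/3$.\qed
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Two scalar examples suggest what to prove. In the phase noise channel
$Y=e^{j\Theta}x+Z$, the output fills a ring whose area is of order $|x|$. In
the fading channel $Y=Mx+Z$, it fills a disk whose area is of order $|x|^2$.
In both, the exponent counts the directions in which the multiplicative noise
moves the signal. We show that for the fiber this exponent is $d$.

\emph{Step 1)} The noises and phases have a bounded density, whatever the
input. So a polynomial in them is rarely small.

\emph{Step 2)} The phases move every non-zero input in at least $d$
directions.

\emph{Step 3)} Step 1, applied to a Jacobian determinant supplied by Step 2,
bounds the conditional entropy.

\emph{Step 4)} Gibbs' inequality gives matching upper and lower bounds on the
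capacity.

\subsection{Step 1): The Phases Do Not Concentrate}

In Steps 1--3, the input is a fixed vector $\vect x$. The pairs $(i,k)$ are
ordered lexicographically.

\begin{lemma}\label{lem:phase}
Given $W$ and the earlier phases, $\Phi_{ik}$ has a density bounded by $c$.
In particular, $(W,\Phi)$ has a joint density bounded by $c$.
\end{lemma}

\begin{proof}
Condition on all partial sums $S_{i'k'}(l)$ other than $S_{ik}(1)$. Since
$L\geq2$, these determine $W$, the earlier phases and $\vect V_{i-1}$. It is
enough to bound the density under this finer conditioning.

The variable $S_{ik}(1)$ is now circular Gaussian around $S_{ik}(2)/2$, with
variance $\mathcal D/(2L)$. Only the first term of \eqref{eq:phase} is
random. So, up to a shift, $\Phi_{ik}$ is $b|a+G|^2$ modulo $2\pi$, where
$G\sim\NC(0,1)$, $b=\gamma\mu\mathcal D/(2L)$, and $a\in\Complex$ is fixed.

The non-central chi-square density of $|a+G|^2$ is the Poisson mixture
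\[
\sum_{s\geq0}e^{-|a|^2}\frac{|a|^{2s}}{s!}\,g_s(t),\qquad
g_s(t)=\frac{t^se^{-t}}{s!},\quad t\geq0.
\]
Each $g_s$ is a unimodal density bounded by $1$. Its sum over an arithmetic
progression of step $2\pi/|b|$ is thus at most $2+|b|/(2\pi)$. The density of
$\Phi_{ik}$ is therefore at most $2/|b|+1/(2\pi)$, for every $a$.
\end{proof}

The next lemma is a variant of Mahler's inequality \cite{mahler}.

\begin{lemma}\label{lem:poly}
Let $p(w,\phi)$ be a polynomial of degree at most $q$ in the real coordinates
of $w$ and in the $e^{\pm j\phi_{ik}}$. Then, for every $\phi$,
\[
\E\log|p(W,\Phi)|\geq\log|p(0,\phi)|-c,
\]
where $c$ depends only on $q$ and the model.
\end{lemma}

\begin{proof}
List the real coordinates of $W$, and then the $e^{j\Phi_{ik}}$ in order, as
$\zeta_1,\dots,\zeta_N$. After multiplication by a monomial of modulus one,
$p$ is an ordinary polynomial of degree at most $2q$ in each of them.

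Let $\zeta$ be one of these variables, and condition on the earlier ones.
Then $\zeta$ is a real Gaussian or, by Lemma~\ref{lem:phase}, has a bounded
density on the unit circle. So $\E|\zeta|\leq c$, and
$\Pr(|\zeta-\tau|<\delta)\leq c\delta$ for all $\tau\in\Complex$ and
$\delta>0$. Take logarithms and expectations in
\[
\frac{1+|\tau|}{|\zeta-\tau|}\leq(1+|\zeta|)\Bigl(1+\frac1{|\zeta-\tau|}\Bigr)
\]
to get $\E\log|\zeta-\tau|\geq\log(1+|\tau|)-c$.

Every coefficient $b$ of a one-variable polynomial
$g(z)=a\prod_s(z-\tau_s)$ satisfies $|b|\leq|a|\prod_s(1+|\tau_s|)$. Hence
\[
\E\log|g(\zeta)|\geq\log|b|-c\deg g .
\]
Apply this to $\zeta_N,\zeta_{N-1},\dots,\zeta_1$ in turn. The result is
$\E\log|p|\geq\log|b|-c$ for every coefficient $b$ of $p$. Finally,
$|p(0,\phi)|$ is at most $(2q+1)^N$ times the largest $|b|$.
\end{proof}

\subsection{Step 2): The Rank of the Phase Map}

\begin{lemma}\label{lem:rank}
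Let $m\geq4$ and $\vect x\neq0$. The derivative of
$\phi\mapsto\M(\phi)\vect x$ has rank at least $d$ at some $\phi$.
\end{lemma}

\begin{proof}
Put $\vect u_1=\D_1\vect x$ and $\vect u_{i+1}=\D_{i+1}\R\vect u_i$. Let
$\T_i$ be the span of the partial derivatives of $\vect u_i$ with respect to
the phases. Then
\begin{equation}\label{eq:tangent}
\T_{i+1}=\D_{i+1}\Bigl(\R\T_i+
\spn\bigl\{j(\R\vect u_i)_k\,\vect e_k\bigr\}_{k=1}^n\Bigr).
\end{equation}
Thus $\dim\T_i$ does not decrease with $i$, and it suffices to make
$\dim\T_4\geq d$. Note that
\begin{equation}\label{eq:perp}
\vect p\perp jv_k\vect e_k\iff v_k^*p_k\in\Reals.
\end{equation}

By Assumption~\ref{ass:full}, each entry of $\R\D_1\vect x$ is a non-zero
trigonometric polynomial. Fix $\D_1$ so that none of them vanishes. As $\D_2$
varies, the entries of $\vect u=\vect u_2$ have fixed non-zero moduli and
arbitrary phases $\theta_1,\dots,\theta_n$. For almost every $\theta$, the
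vector $\vect v=\R\vect u$ has no zero entry either.

Write $\T_3=\D_3\T$, where $\T$ does not depend on $\D_3$. By
\eqref{eq:tangent} and \eqref{eq:perp}, every vector orthogonal to $\T$ has
the form $\Lambda\vect v$ with $\Lambda=\diag(\lambda_k)$ real. It is also
orthogonal to $\partial\vect v/\partial\theta_l\in\R\T_2$, which means that
\begin{equation}\label{eq:normal}
\sum_{k=1}^n\lambda_k\frac{\partial|v_k|^2}{\partial\theta_l}=0,
\qquad l=1,\dots,n.
\end{equation}

\emph{a) Three segments give rank at least $2n-1$.} This is clear for $n=1$,
so let $n\geq2$. Since $\R$ is invertible, it has an invertible submatrix
$\R'$ on the columns $2,\dots,n$ and some set $\mathcal K$ of $n-1$ rows.
Consider the corresponding minor of the matrix with entries
\[
\frac{\partial|v_k|^2}{\partial\theta_l}
=jv_k^*r_{kl}u_l-jv_kr_{kl}^*u_l^* .
\]
For $l\geq2$, the term of lowest frequency in $\theta_1$ in this entry is
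$jr_{k1}^*u_1^*r_{kl}u_l$. The term of lowest frequency in the minor is
therefore
\[
(ju_1^*)^{n-1}\det\R'\prod_{k\in\mathcal K}r_{k1}^*\prod_{l\geq2}u_l\neq0 .
\]
So the minor is non-zero for almost every $\theta$. Then \eqref{eq:normal}
determines $\Lambda$ up to a scalar, and $\dim\T\geq2n-1$.

\emph{b) If $d=2n$, a fourth segment gives rank $2n$.} For
$\Lambda\in\{I_n,\Sigma\}$, the matrix $\R^\dag\Lambda\R$ is now not
diagonal. So $\sum_k\lambda_k|v_k|^2=\vect u^\dag\R^\dag\Lambda\R\vect u$ is
not constant in $\theta$, and \eqref{eq:normal} fails almost everywhere. Fix
$\theta$ as in a) such that neither $I_n$ nor $\Sigma$ solves
\eqref{eq:normal}.

Take $\D_4=I_n$, and suppose that $\dim\T_4=2n-1$ for every $\D_3$. Then $\T$
has a non-zero normal $\Lambda\vect v$, and $\T_4=\R\D_3\T$. Put
\[
\vect y=\D_3\vect v,\qquad\B=(b_{kl})=(\R^\dag)^{-1}\Lambda .
\]
The vector $\B\vect y$ is normal to $\T_4$. By \eqref{eq:tangent} and
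\eqref{eq:perp}, $(\R\vect y)_k^*(\B\vect y)_k$ is real, whatever the phases
of the entries of $\vect y$. Comparing the coefficients of $y_i^*y_l$ in this
expression and in its conjugate gives
\begin{equation}\label{eq:linear}
r_{ki}^*b_{kl}=r_{kl}b_{ki}^*\qquad\text{for all $k$ and all $i\neq l$}.
\end{equation}

Regard \eqref{eq:linear} as a real linear system in
$(\lambda_1,\dots,\lambda_n)$. If a solution has $\lambda_1=0$, the first
column of $\B$ is zero. The equations with $i=1$ then give $\B=0$, so the
solution is zero. Hence the solutions form a line.

Both $\R$ and $(\R^\dag)^{-1}$ are circulant, so the cyclic shift maps this
line to itself. Being an isometry, it acts on the line as $+1$ or $-1$. Thus
$\Lambda$ is a multiple of $I_n$ or of $\Sigma$. Since $\Lambda$ solves
\eqref{eq:normal}, this contradicts the choice of $\theta$.
\end{proof}

\subsection{Step 3): The Conditional Entropy}

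\begin{lemma}\label{lem:entropy}
Let $m\geq4$. For every input $\vect x$, the output has a density, and
\[
h(\vect Y|\vect X=\vect x)\geq d\log(1+|\vect x|)-c .
\]
\end{lemma}

\begin{proof}
Let $\mathcal A$ be a set of $2n$ of the real coordinates of $(w,\phi)$. Let
$J_{\mathcal A}(w,\phi)$ be the Jacobian determinant of
$\M(\phi)\vect x+\vect Z(w,\phi)$ with respect to these coordinates. We first
show that
\begin{equation}\label{eq:minor}
\max_{\mathcal A,\phi}|J_{\mathcal A}(0,\phi)|\geq(1+|\vect x|)^d/c .
\end{equation}

The coordinates of $\vect w_m$ give the determinant $|\det\R|^2$. This proves
\eqref{eq:minor} for $|\vect x|\leq1$, and shows that their columns in the
Jacobian matrix span $\Reals^{2n}$. For $\vect x\neq0$, these columns can
thus complete the $d$ independent phase columns of Lemma~\ref{lem:rank} to a
basis. So the maximum in \eqref{eq:minor}, restricted to sets $\mathcal A$
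with exactly $d$ phases, is positive. This restricted maximum is continuous
in $\vect x$. It is homogeneous of degree $d$, because at $w=0$ the phase
columns are linear in $\vect x$ and the noise columns do not depend on
$\vect x$. By compactness of the unit sphere it is at least $|\vect x|^d/c$,
which proves \eqref{eq:minor}.

Fix a maximizing $\mathcal A$ in \eqref{eq:minor} and put
$J=J_{\mathcal A}(W,\Phi)$. The degree of $J_{\mathcal A}$ is bounded
independently of $\vect x$, so Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:logJ}
\E\log|J|\geq d\log(1+|\vect x|)-c .
\end{equation}

Split $(W,\Phi)$ into the coordinates $U$ in $\mathcal A$ and the remaining
coordinates $U'$, and condition on $U'$. The real and imaginary parts of
$\vect Y=\vect y$ are $2n$ equations for $U$. Use $z=e^{j\phi}$ as the
unknown in place of each phase $\phi\in[0,2\pi)$, and clear negative powers
of $z$. The equations become polynomial, of bounded degree, and non-singular
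solutions remain distinct and non-singular. By B\'ezout's inequality,
\eqref{eq:cov} holds for the map $U\mapsto\vect Y$, with $K$ depending only
on $n$ and $m$.

By \eqref{eq:logJ}, $J\neq0$ almost surely. Applying \eqref{eq:cov} to
indicators of null sets then shows that $\vect Y$ has a conditional density
$p(\cdot|U')$. Applying it to this density gives
\[
\E\,\frac{p(\vect Y|U')\,|J|}{p(U|U')}\leq K .
\]
By Jensen's inequality,
\[
h(\vect Y)\geq h(\vect Y|U')\geq h(U|U')+\E\log|J|-\log K .
\]
Here $h(U|U')=h(W,\Phi)-h(U')\geq-c$, because $(W,\Phi)$ has a bounded
density and $U'$ has a bounded second moment. Now use \eqref{eq:logJ}.
\end{proof}

\subsection{Step 4): The Capacity Bounds}

By \eqref{eq:io} and \eqref{eq:norms}, each of $1+|\vect X|$ and
$1+|\vect Y|$ is at most $c(1+|W|)$ times the other. So, for every input
distribution,
\begin{equation}\label{eq:logs}
\E\bigl|\log(1+|\vect Y|)-\log(1+|\vect X|)\bigr|\leq c .
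\end{equation}
Let $\Pw\geq1$, and define
\[
\ell(\Pw)=\begin{cases}
\sqrt\Pw,&d=2n-1,\\
\log(1+\sqrt\Pw),&d=2n.
\end{cases}
\]
We have to prove that $n\Cp(\Pw)=\log\ell(\Pw)+O(1)$.

\emph{Upper bound.} Apply Gibbs' inequality with the density
\[
q(\vect y)=Q^{-1}(1+|\vect y|)^{-d}e^{-|\vect y|^2/\Pw}.
\]
In polar coordinates, the normalizing constant satisfies
\[
Q\leq c\int_0^\infty(1+t)^{2n-1-d}e^{-t^2/\Pw}\,\der t\leq c\,\ell(\Pw).
\]
Since $\E|\vect Y|^2\leq c\Pw$, we get
\[
h(\vect Y)\leq\log\ell(\Pw)+d\,\E\log(1+|\vect Y|)+c .
\]
Subtract the bound of Lemma~\ref{lem:entropy}, averaged over $\vect X$. By
\eqref{eq:logs}, this leaves $I(\vect X;\vect Y)\leq\log\ell(\Pw)+c$.

\emph{Lower bound for $d=2n$.} Let $T$ be uniform on $[0,\ell(\Pw)]$, and
take
\[
\vect X=(e^T-1)\vect e_1,\qquad\hat T=\log(1+|\vect Y|).
\]
Then $|\vect X|^2\leq\Pw$. By \eqref{eq:est} and \eqref{eq:logs},
$I(T;\hat T)\geq\log\ell(\Pw)-c$.

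\emph{Lower bound for $d=2n-1$.} Each $\D_i$ commutes with the matrix
$\Lambda$ in \eqref{eq:cons}, so $\M^\dag\Lambda\M=\kappa^m\Lambda$. Let $T$
be uniform on $[0,\Pw]$, and take
\[
\vect X=\sqrt T\,\vect e_1,\qquad
\hat T=\kappa^{-m}\,\vect Y^\dag\Lambda\vect Y .
\]
By \eqref{eq:io} and \eqref{eq:norms},
$|T-\hat T|\leq c(\sqrt\Pw\,|W|+|W|^2)$. So \eqref{eq:est} gives
$I(T;\hat T)\geq\log\sqrt\Pw-c$.

Both schemes modulate the intensity of one sample and observe only the
intensities $|Y_k|^2$. Unless the model is resonant, they observe only the
total energy $|\vect Y|^2$. This completes the proof of
Theorem~\ref{thm:main}.\qed

\begin{remark}[Number of Segments]\label{rem:m}
For $m=2$ and $n\geq2$, the formula for constant loss and the $\log\log\Pw$
formula both fail; see Appendix~\ref{app:two}. It also matters that $m$ is
fixed. If $m\to\infty$ first, with the length of the fiber fixed, the
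lossless model has pre-log at least $1/2$ \cite[Theorem~1]{sefidgaran}.\qed
\end{remark}

\begin{remark}[Signal Dimension]\label{rem:n}
In \cite{yousefi2016}, the noise variance is
$\mathcal D=\sigma^2\mathcal W\epsilon/n$, where $\sigma^2$ and $\mathcal W$
are the noise density and bandwidth. Let $n\to\infty$ with $\Pw$ and the
other parameters fixed. Appendix~\ref{app:n} shows that the capacity of the
lossless model then tends to infinity. The remainder in
Theorem~\ref{thm:main} therefore cannot be bounded in $n$.\qed
\end{remark}

\section{Review of Related Work}\label{sec:review}

The model, the two capacity formulas, and their explanation by multiplicative
noise are due to Yousefi \cite{yousefi2016}, who gives two arguments. The
first bounds the information in the direction of the signal within two
nonlinear steps, by counting random variables and equations.
Appendix~\ref{app:two} shows that two steps are not enough, and
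Lemma~\ref{lem:rank} may be viewed as an exact form of that count. The second
passes to a limiting fading channel, and requires the entries of $\M$ to have
finite joint differential entropy. This does not hold with respect to
Lebesgue measure, since $|\det\M|=|\det\R|^m$ is deterministic. Our proof
needs only the entropy of the output vector, and uses no lemma of
\cite{yousefi2016}.

The closest later work that we know of is by Sefidgaran and Yousefi
\cite{sefidgaran}. They quote the theorem for fixed $m$, and obtain the
pre-log $1/(2n)$ for a fixed lossless matrix when $m$ grows slowly with the
power, using convergence to Haar measure. General upper and lower bounds for
split-step channels appear in \cite{kramer} and \cite{keykhosravi},
respectively.

Our tools come from the study of non-coherent channels. Bounding an entropy
through the expected logarithm of a Jacobian is the method of Morgenshtern
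\emph{et al.} \cite{morgenshtern}. Its combination with B\'ezout's inequality
is due to Koliander \emph{et al.} \cite{koliander}. Those papers bound an
output entropy to prove achievability. Here the method bounds a conditional
entropy in a converse, and the required uniformity in the input comes from
Lemma~\ref{lem:phase} and Mahler's argument \cite{mahler}. The use of an
auxiliary output density and of a log-uniform input in Step 4 follows
Lapidoth and Moser \cite{lapidoth}. Yang and Shamai \cite{yang} study a
single matrix between two layers of phase noise, and view the output
amplitudes as functions of the relative input phases, as in part a) of
Lemma~\ref{lem:rank}.

\section{Conclusions}

For the modified split-step model with fixed dimension, a fixed number
$m\geq4$ of segments, and a matrix with no zero entry, the asymptotic
capacity is decided by the rank of one map. If the energy or the alternating
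energy is conserved up to a factor, the phases move the signal in $2n-1$
directions and the capacity is $\frac1{2n}\log\Pw+O(1)$. Otherwise they move
it in all $2n$ directions and the capacity is $\frac1n\log\log\Pw+O(1)$.

\appendices

\section{Two Segments Are Not Enough}\label{app:two}

Let $m=2$ and $n\geq2$. From $\R^{-1}\vect Y$, the receiver learns the moduli
of the entries of
\[
\vect G=\R\D_1(\vect X+\vect W_1)+\vect W_2 .
\]
Send $\vect X=A\vect e_1$ with $A$ uniform on $[0,\sqrt\Pw]$. Then
$|G_1|/|r_{11}|$ estimates $A$ with bounded mean error. By \eqref{eq:est},
$n\Cp(\Pw)\geq\frac12\log\Pw-c$ for every loss profile. This refutes the
$\log\log\Pw$ formula for $m=2$.

Now let $\R^\dag\R=\kappa I_n$, and send $\vect X=A\vect e_1+B\vect e_2$.
Here $A$ is uniform on $[\frac12\sqrt\Pw,\sqrt\Pw]$, and $\log B$ is
independent of $A$ and uniform on $[0,\frac14\log\Pw]$. Since $B^2\leq2A$,
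the estimate $\hat A=|\vect G|/\sqrt\kappa$ satisfies
$|\hat A-A|\leq c(1+|W|)$.

For $a>0$ we have $0\leq|a+z|-a-\Re z\leq|z|^2/(2a)$. Therefore
\[
H:=\frac{|G_1|-|r_{11}|\hat A}{|r_{12}|}=B\cos\Psi+\xi,
\]
where $|\xi|\leq c(1+|W|)$ and
$\Psi=\Phi_{12}-\Phi_{11}+\arg(r_{12}/r_{11})$. As $B\geq1$,
\[
\frac{|\cos\Psi|}{1+|\xi|}\leq\frac{1+|H|}{B}\leq2+|\xi| .
\]
By Lemma~\ref{lem:phase}, $\Psi$ has a bounded density given $\vect X$. So
$\log(1+|H|)$ estimates $\log B$ with bounded mean error. As in
\eqref{eq:est},
\begin{align*}
I(\vect X;\vect Y)&\geq h(A)+h(\log B)-c\\
&\geq\tfrac12\log\Pw+\log\log\Pw-c .
\end{align*}
This refutes the formula for constant loss when $m=2$.

\section{The Remainder Is Not Bounded in the Dimension}\label{app:n}

Fix $\Pw,\gamma,\epsilon,m$ and $L$. We show that $\Cp(\Pw)\to\infty$ as
$\mathcal D\to0$, uniformly in $n$ and in the unitary matrix $\R$. This
implies Remark~\ref{rem:n}.

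Let $\vect X\sim\NC(0,\Pw I_n)$, and let $\vect V_i'$ be the signal after $i$
noiseless segments. Both noiseless steps preserve the law of $\vect X$, as
observed in \cite[Lemma~1]{keykhosravi}. Put
$\delta_i^2=\frac1n\E|\vect V_i-\vect V_i'|^2$, so that $\delta_0=0$.

Consider one sample entering a nonlinear step, with noisy value $v$,
noiseless value $v'$ and noise sums $S(l)$. Put
$\eta=|v-v'|+\max_l|S(l)|$. After the step, the two values differ by at most
\[
\eta+|v'|\min\bigl\{2,\ |\gamma|\epsilon\,\eta\,(2|v'|+\eta)\bigr\}.
\]
For any $a>0$, this is at most $K_a\eta+2|v'|\mathbf 1\{|v'|>a\}$, where
$K_a$ depends only on $a$ and $\gamma\epsilon$. Minkowski's inequality and
the unitarity of $\R$ give
\[
\delta_i\leq K_a\bigl(\delta_{i-1}+\sqrt{L\mathcal D}\bigr)
+2\bigl(\E|X_1|^2\mathbf 1\{|X_1|>a\}\bigr)^{1/2}.
\]
Let $\mathcal D\to0$ and then $a\to\infty$. By induction on $i$,
$\delta_m\to0$ uniformly in $n$ and $\R$. Since $\vect V_m'$ is a function of
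$\vect X$,
\[
\Cp(\Pw)\geq\frac1n\bigl(h(\vect V_m')-h(\vect V_m'-\vect Y)\bigr)
\geq\log\frac{\Pw}{\delta_m^2}\to\infty .
\]

\end{document}
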